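\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Susceptibility of the\\ Deferred Acceptance Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a college admission market with strict, complete preference lists and fixed capacities. One college knows the lists of the other agents and may reorder its own. Aziz, Seedig, and von Wedel stated that the college can decide in polynomial time whether some reordering improves its outcome, in the sense of responsive dominance, under the student-proposing Deferred Acceptance Algorithm (DAA). We derive this theorem from two short lemmas and use no outside result. With $n$ students and capacity $q$, it suffices to compare the truthful outcome with the outcomes of $qn$ explicit lists. The proof avoids the original reduction to one-to-one markets, which fails on a market with four students. Under college-proposing DAA, the same argument shows that $q-1$ lists suffice, which improves the earlier fixed-parameter bound to a polynomial one. In both variants, an undominated manipulation can be found in polynomial time.
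\end{abstract}

\maketitle

\section{Introduction}
\label{section:introduction}

Students and colleges, like residents and hospitals, are often matched by a clearinghouse that collects a ranking from every participant. The standard procedure is the \emph{deferred acceptance algorithm} (DAA) of Gale and Shapley~\cite{GS62}. Its outcome is stable for the submitted rankings, but like every stable mechanism it sometimes rewards a false ranking~\cite{Roth82}. A college may turn down a good applicant so that this applicant displaces an even better one elsewhere. This raises a computational question: \emph{can a college efficiently recognize that such an opportunity exists?}

Aziz, Seedig, and von Wedel~\cite{ASW15} studied the question for a college of arbitrary capacity $q$ that knows the other agents' strict, complete lists and must itself submit a complete list. A misreport counts as beneficial if its outcome dominates the truthful one under responsive preferences. Their main theorem says that under student-proposing DAA, the existence of such a misreport can be decided in polynomial time. Their argument disentangles interacting chains of rejections, splits the college into single seats, and then calls the one-to-one algorithm of Teo, Sethuraman, and Tan~\cite{TST01}.

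We prove the theorem in the same model without any of these three steps. The college lists the students it would like to have, and directly below them one \emph{placeholder}, who keeps a seat occupied until a wanted student arrives. A count of matched students shows that one placeholder is always enough, whatever the capacity. The whole proof consists of Lemmas~\ref{lem:compare} and~\ref{lem:target} and the few lines under Theorems~\ref{thm:single} and~\ref{thm:main}. It uses only the definition of DAA, and does not even need the stability of the outcome.

The same two steps apply to college-proposing DAA, where no placeholder is needed. There they replace the bound of $2^{q-1}-1$ executions of DAA in~\cite{ASW15} by $q-1$. For both variants we also find an optimal manipulation, that is, one whose outcome no other report dominates.

\section{Related Work}
\label{section:related}

For capacity one, Teo et al.~\cite{TST01} gave a polynomial algorithm for the best reordering of a proposee's list. Vaish and Garg~\cite{VG17} showed that an optimal reordering can be chosen very close to the true list. Deng, Shen, and Tang~\cite{DST15} treated coalitions by means of rotations and the suitor graphs of Kobayashi and Matsui~\cite{KM10}. Their manipulators move their second-best proposer to the position just behind their final partner. Our placeholder is the counterpart of this second-best proposer, so for capacity one the device is not new.

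For larger capacities, the only earlier proof that we know of is that of Aziz et al.~\cite{ASW15}, and later work quotes their reduction to one-to-one markets~\cite{HUV21}. The insight that it suffices to replace a single student is theirs~\cite[Theorem~1]{ASW15}, and we reprove it with an explicit report. The reduction~\cite[Theorem~2]{ASW15} does not hold as stated, and their search procedure for college-proposing DAA can overlook a manipulation. We give small examples of both. The complexity bounds they state are nevertheless correct, as our proofs show. Theorem numbers refer to the arXiv version of their paper.

Our two comparison lemmas are of a classical kind. They use the induction on rejections of Gale and Shapley~\cite{GS62}. They can be read as saying that the rest of the market, seen from one college, satisfies substitutability and the law of aggregate demand of Hatfield and Milgrom~\cite{HM05}. Gonczarowski and Friedgut~\cite{GF13} prove related comparisons between truthful and manipulated executions, and Gokhale et al.~\cite{GSNV24} relate a college's power to manipulate to a threshold on its capacity. What we add is the way the comparisons are used, in particular the comparison with an execution in which the college holds one student too many.

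\section{Model}
\label{section:model}

A market has a finite set $S$ of students and a finite set $C$ of colleges, and each college $d$ has a capacity $q(d)\geq 1$. Every agent ranks all agents of the other side strictly, and prefers any partner to none. We fix a college $c$ with capacity $q=q(c)$ and true ranking $>_c$. The words ``better'' and ``worse'' refer to $>_c$. A \emph{report} of $c$ is any linear order on $S$. The capacities and the lists of all other agents stay fixed.

For a given variant of DAA, a report \emph{attains} the set of students that DAA then assigns to $c$, and such a set is \emph{attainable}. We write $A$ for the set attained by $>_c$. We will see that either $A$ is the only attainable set or all attainable sets have $q$ elements. It therefore suffices to compare sets of size $q$. For these, responsive dominance has the following form. If $A$ consists of $a_1>_c\dots>_c a_q$ and $B$ of $b_1>_c\dots>_c b_q$, then $B$ \emph{dominates} $A$ if $B\neq A$ and $b_i\geq_c a_i$ for all $i$. The same definition applies to any two sets of size $q$.

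A report is a \emph{beneficial manipulation} if it attains a set that dominates $A$. It is \emph{optimal} if the set it attains equals or dominates $A$ and is dominated by no attainable set.

We use two pieces of notation. First, for sets $X_1,\dots,X_k$ of students, $\langle X_1,\dots,X_k\rangle$ is the report that lists $X_1$, then the students of $X_2$ not yet listed, and so on, and finally everybody else. Each block is ordered by $>_c$. Second, when $|A|=q$, we put
\[
H=\{s\in S: s\geq_c a_q\},\qquad G_t=(A\setminus\{t\})\cup\{s\in S: s>_c t\}\quad\text{for }t\in A.
\]
Then $G_t\subseteq H$, and
\begin{equation}
\label{eq:dom}
\text{if $B$ dominates $A$, then $B\subseteq G_t$ for some $t\in A$.}
\end{equation}
Indeed, take $t=a_i$ for the largest $i$ with $a_i\neq b_i$. Then $b_1,\dots,b_i$ are better than $t$, and the remaining members of $B$ lie in $A\setminus\{t\}$.

\section{Deferred Acceptance Algorithms}
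\label{section:DAA}

Both variants proceed in rounds and stop when no further proposal is due. The proposals that have not been rejected then form the matching.

\paragraph{Student-proposing DAA}
Every student who is on no waiting list applies to the first college on her list that has not rejected her, if there is one. Every college $d$ keeps the $q(d)$ highest-ranked of its new and waiting applicants, or all of them if there are fewer, and rejects the others. Thus $d$ ends up with the $q(d)$ highest-ranked students who ever apply to it, or with all of them.

\paragraph{College-proposing DAA}
A college $d$ that has been rejected $r$ times so far makes offers to those among its first $\min\{q(d)+r,|S|\}$ students who have not yet had one from it. Every student keeps her favorite among the offers she has received and rejects the others.

\section{Manipulation of student-proposing DAA}
\label{section:student}

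We first compare two executions that differ only in the behavior of $c$. We then use the comparison twice: once to show that a single placeholder lets $c$ fill its seats with wanted students, and once to show that $c$ can retain any of its truthful matches while doing so.

If $c$ rejects nobody under some report, then it has at most $q$ applicants and its list is never consulted. All reports then give the same execution, so this case is recognized from the truthful one and admits no manipulation. From now on we assume that $c$ rejects somebody under every report. In particular, all attainable sets have size $q$.

\paragraph{Comparing Two Runs}
A \emph{run} is an execution in which all agents other than $c$ follow the algorithm, while $c$ rejects in each round whichever of its new and waiting applicants it likes, regardless of its capacity. We write $\rho(c)$ for the set that $c$ admits at the end of a run $\rho$. Every report defines a run.

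\begin{lemma}
\label{lem:compare}
Let $\rho$ and $\sigma$ be runs such that, in $\rho$, college $c$ rejects no student of $\sigma(c)$. Then every application made in $\rho$ is made in $\sigma$, and $|\rho(c)|\geq|\sigma(c)|$.
\end{lemma}

\begin{proof}
We show by induction on the rounds of $\rho$ that its applications and rejections all occur in $\sigma$. An application is either a student's first or is prompted by an earlier rejection, so it occurs in $\sigma$. Suppose that $d$ rejects $s$ in the current round of $\rho$. Then $s$ applies to $d$ in $\sigma$. If $d=c$, she is rejected there by hypothesis. If $d\neq c$, then $q(d)$ students whom $d$ prefers to $s$ have applied to $d$ in $\rho$ by now. They also apply in $\sigma$, so again $s$ is rejected.

Consequently, every student who is unmatched in $\rho$ is unmatched in $\sigma$, and every college $d\neq c$ admits at least as many students in $\sigma$ as in $\rho$. All remaining students go to $c$, so $|\rho(c)|\geq|\sigma(c)|$.
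\end{proof}

\paragraph{One Placeholder Suffices}
In the next lemma, $G$ is the set of students that $c$ wants, $K$ is the set it insists on keeping, and $u$ is the placeholder.

\begin{lemma}
\label{lem:target}
Let $K\subseteq A$ and $K\subseteq G\subseteq H$. If $G$ contains an attainable set, then for some student $u$ the report $\langle K,G,\{u\}\rangle$ attains a set $B'$ with $K\subseteq B'\subseteq G$.
\end{lemma}

\begin{proof}
Take a report that attains a set $B\subseteq G$. Consider the last round of its run in which $c$ rejects somebody, and let $u$ be a student whom $c$ rejects in that round. Any later application to $c$ would force another rejection, so after this round $c$ holds exactly $B$. Modify the run: in this round $c$ keeps $u$ as well, and afterwards it rejects just the new applicants. This gives a run $\sigma$ with $\sigma(c)=B\cup\{u\}$, a set of $q+1$ students.

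Let $\rho$ be the run of $\langle K,G,\{u\}\rangle$, and let $B'=\rho(c)$. In this report, only students of $G$ precede a student of $G\cup\{u\}$. If fewer than $q$ students of $G$ applied to $c$ in $\rho$, then $c$ would reject nobody in $G\cup\{u\}\supseteq\sigma(c)$, and Lemma~\ref{lem:compare} would give $|\rho(c)|\geq q+1$, which is impossible. So at least $q$ students of $G$ apply, and $B'\subseteq G$.

In the truthful run, $c$ rejects nobody in $H\supseteq\rho(c)$. By Lemma~\ref{lem:compare}, applied to the truthful run and $\rho$, all students of $A$ apply to $c$ in $\rho$. Those of $K$ head the report and number at most $q$, so they are admitted.
\end{proof}

\paragraph{Replacing a Single Student}
We now take $K$ to be all truthful matches but one.

\begin{theorem}
\label{thm:single}
If $c$ has a beneficial manipulation of student-proposing DAA, then for some $t\in A$ and $u\in S$ the report $\langle A\setminus\{t\},G_t,\{u\}\rangle$ attains $(A\setminus\{t\})\cup\{s\}$ with $s>_c t$.
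\end{theorem}

\begin{proof}
By~\eqref{eq:dom}, some $G_t$ contains an attainable set. Apply Lemma~\ref{lem:target} with $K=A\setminus\{t\}$ and $G=G_t$. The resulting set consists of $A\setminus\{t\}$ and one more student of $G_t$, who is better than $t$.
\end{proof}

The main theorem~\cite[Theorem~3]{ASW15} follows.

\begin{theorem}
\label{thm:main}
In a market with strict, complete lists, one can decide in polynomial time whether a given college $c$ has a beneficial manipulation of student-proposing DAA, and find one if so. Besides the truthful execution of DAA, at most $q|S|$ executions are needed.
\end{theorem}

\begin{proof}
Compute $A$, and answer no if $c$ rejected nobody. Otherwise $q<|S|$. Execute DAA on the $q|S|$ reports of Theorem~\ref{thm:single} and check whether one of the outcomes dominates $A$.
\end{proof}

\paragraph{Illustrative Example}
Let college $c$ have capacity two and college $d$ capacity one, with the lists
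\[
c:\ s,a,b,u\qquad d:\ a,s,b,u\qquad s:\ d,c\qquad a,b,u:\ c,d.
\]
The truthful outcome is $A=\{a,b\}$. For $t=a$ and placeholder $u$, the report of Theorem~\ref{thm:single} is $b,s,u,a$. Now $c$ rejects $a$, who displaces $s$ at $d$, and $s$ takes the place of $u$. So $c$ attains $\{s,b\}$, which dominates $A$.

According to~\cite[Theorem~2]{ASW15}, one of the seats of $c$ should then be able to gain on its own in the associated one-to-one market. In that market $c$ is replaced by seats $c_1$ and $c_2$, each with the list of $c$, and the students rank $c_1$ directly above $c_2$. The seats truthfully receive $a$ and $b$, respectively. Suppose that only one seat misreports. Student $s$ leaves $d$ only after both seats have rejected $a$, and the truthful seat rejects $a$ only after $s$ has left $d$. Hence $s$ never leaves $d$. So $c_1$ cannot improve on $a$. Nor can $c_2$ improve on $b$, since a truthful $c_1$ keeps $a$. The reduction thus misses this manipulation.

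\paragraph{Optimal Manipulation}
Lemma~\ref{lem:target} also yields the optimization version~\cite[Corollary~1]{ASW15}.

\begin{corollary}
\label{cor:student}
In a market with strict, complete lists, an optimal report for $c$ under student-proposing DAA can be found with $O(|S|^2)$ executions of DAA.
\end{corollary}

\begin{proof}
Give the $i$-th best student weight $2^i$, so that each student outweighs all better students together. Let $B$ be the attainable set of least total weight, with members $b_1>_c\dots>_c b_q$. No attainable set dominates $B$, since it would be lighter. Also $B\subseteq H$, since $B$ is no heavier than $A$.

Suppose that $a_i>_c b_i$ for some $i$, and let $K=\{a_1,\dots,a_i\}$. Lemma~\ref{lem:target} gives an attainable $B'$ with $K\subseteq B'\subseteq K\cup B$. It has only $q-i$ members outside $K$, so it misses one of $b_i,\dots,b_q$. That student outweighs $K\supseteq B'\setminus B$, so $B'$ is lighter than $B$, a contradiction. Hence $B$ equals or dominates $A$.

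It remains to compute $B$. By Lemma~\ref{lem:target} with $K=\emptyset$, we can test with $|S|$ executions whether a set $G\subseteq H$ contains an attainable set, and find a report attaining one if it does. Start with $G=H$. Go through $H$ from worst to best, and delete a student from $G$ whenever the rest still contains an attainable set. Inductively, the students deleted so far are exactly the examined students outside $B$. Indeed, the next student $x$ is deleted if $x\notin B$, because $B$ remains. If $x\in B$, then every subset of $G\setminus\{x\}$ is lighter than $B$, so $x$ stays. We end with $G=B$, and one more test provides the report.
\end{proof}

\section{Manipulation of college-proposing DAA}
\label{section:college}

We follow the same two steps. In a \emph{run}, all agents other than $c$ now follow college-proposing DAA, while $c$ makes offers to whichever students it likes and whenever it likes, at most once to each.

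\begin{lemma}
\label{lem:compare2}
Let $\rho$ and $\sigma$ be runs such that every offer of $c$ in $\rho$ is also made in $\sigma$. Then every rejection in $\rho$ occurs in $\sigma$, and $|\rho(c)|\leq|\sigma(c)|$.
\end{lemma}

\begin{proof}
By induction on the rounds of $\rho$, its offers and rejections all occur in $\sigma$. The offers of $c$ do so by hypothesis. Any other offer is made in the first round or is prompted by earlier rejections. A student rejects an offer because she has received one that she prefers, and she receives both in $\sigma$.

Hence every student who is matched in $\rho$ is matched in $\sigma$. A college $d\neq c$ that is rejected $r$ times in total admits $\min\{q(d),|S|-r\}$ students, so it admits no more in $\sigma$ than in $\rho$. Therefore $|\rho(c)|\leq|\sigma(c)|$.
\end{proof}

Suppose that $c$ admits fewer than $q$ students under some report. Then it has made offers to everybody. By Lemma~\ref{lem:compare2}, it admits fewer than $q$ students under every report, and so it always makes offers to everybody. Applying the lemma in both directions shows that all reports attain the same set. We may thus assume again that all attainable sets have size $q$.

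\begin{lemma}
\label{lem:target2}
Let $K\subseteq A$ and $K\subseteq G\subseteq H$. If $G$ contains an attainable set, then the report $\langle K,G\rangle$ attains a set $B'$ with $K\subseteq B'\subseteq G$.
\end{lemma}

\begin{proof}
Let $B\subseteq G$ be attainable, and let $\beta$ be the run in which $c$ makes offers to $B$ in the first round and makes no others. Comparing $\beta$ with a run that attains $B$, Lemma~\ref{lem:compare2} shows that $\beta(c)=B$.

Let $\rho$ be the run in which $c$ follows the report $\langle K,G\rangle$ but withholds every offer to a student outside $G$. If an offer is withheld, then $c$ has made offers to all of $G$ and fewer than $q$ of them remain unrejected. Then $|\rho(c)|<q=|\beta(c)|$, contrary to Lemma~\ref{lem:compare2}. So $\rho$ is the run of $\langle K,G\rangle$, and $B'=\rho(c)\subseteq G$.

In the truthful run, $c$ makes offers to all of $H\supseteq G$, and no student of $K$ rejects it. By Lemma~\ref{lem:compare2}, no student of $K$ rejects it in $\rho$. All of them receive an offer in the first round of $\rho$, so $K\subseteq B'$.
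\end{proof}

Since $q-1\leq 2^{q-1}-1$, the next theorem contains~\cite[Theorem~4]{ASW15}, whose count also takes the truthful outcome as given.

\begin{theorem}
\label{thm:college}
In a market with strict, complete lists, one can decide in polynomial time whether a given college $c$ has a beneficial manipulation of college-proposing DAA, and find one if so. Besides the truthful execution of DAA, at most $q-1$ executions are needed.
\end{theorem}

\begin{proof}
Answer no if $|A|<q$. Otherwise, suppose that a beneficial manipulation exists. By~\eqref{eq:dom}, some $G_t$ contains an attainable set. By Lemma~\ref{lem:target2}, the report $\langle A\setminus\{t\},G_t\rangle$ then replaces $t$ by a better student and keeps the rest of $A$. Moreover $t\neq a_q$. For if $t=a_q$, then $\langle\emptyset,G_t\rangle$ is the true list, and Lemma~\ref{lem:target2} with $K=\emptyset$ would give $t\in A\subseteq G_t$, which is false. So it suffices to try the reports for $t=a_1,\dots,a_{q-1}$.
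\end{proof}

\begin{corollary}
\label{cor:college}
In a market with strict, complete lists, an optimal report for $c$ under college-proposing DAA can be found with $O(|S|)$ executions of DAA.
\end{corollary}

\begin{proof}
Repeat the proof of Corollary~\ref{cor:student} with Lemma~\ref{lem:target2} in place of Lemma~\ref{lem:target}. Each test now takes one execution.
\end{proof}

The procedure in~\cite{ASW15} only moves subsets of $A\setminus\{a_q\}$ to the end of the true list, and this is not always enough. Let $q(c)=2$ and $q(d)=q(e)=1$, with the lists
\begin{gather*}
c:\ s,a,r,b\qquad d:\ a,r,s,b\qquad e:\ r,s,a,b\\
a,b:\ c,d,e\qquad r:\ d,c,e\qquad s:\ e,c,d.
\end{gather*}
Here $A=\{a,b\}$, and moving $a$ to the end attains the worse set $\{r,b\}$. The report $b,s,a,r$ from the proof of Theorem~\ref{thm:college} attains $\{s,b\}$.

\section{Summary and Future Work}
\label{section:summary}

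For both variants of DAA, one comparison lemma reduces the search for a beneficial reordering to a short, explicit family of reports. Table~\ref{table:summary} collects the bounds.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
DAA variant & beneficial manipulation & optimal report\\
\midrule
student-proposing & $q|S|$ (Thm.~\ref{thm:main}) & $O(|S|^2)$ (Cor.~\ref{cor:student})\\
college-proposing & $q-1$ (Thm.~\ref{thm:college}) & $O(|S|)$ (Cor.~\ref{cor:college})\\
\bottomrule
\end{tabular}
\caption{Executions of DAA, besides the truthful one, that suffice for a college of capacity $q$. Lists are strict and complete, capacities are fixed, and outcomes are compared by responsive dominance.}
\label{table:summary}
\end{table}

All results compare outcomes by dominance, which is a partial order. A college that assigns numerical values to students may also gain by giving up one good student in order to improve several other seats. Our arguments do not determine the complexity of maximizing such an additive objective, and this is a natural next question.

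\end{document}
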